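\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cqfd}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathcal S^{k-1}}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\OP}{O_{\rm P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{\bf Exact and adaptive ANOVA for directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether $m$ samples on a hypersphere have the same location. The tests of Ley, Swan and Verdebout have the correct level asymptotically, under rotational symmetry, and are optimal at distributions chosen in advance. We construct a single test whose level is at most $\alpha$ for all sample sizes and which is locally and asymptotically most stringent at every $m$-tuple of distributions in their model. Both properties extend to distributions that are merely symmetric under reflection through their location. The level guarantee needs neither densities nor identically distributed observations. Optimality needs no balance between the sample sizes. Under a compactness condition on the shapes of the densities, it also holds when some samples concentrate at arbitrary rates while others approach uniformity. For Fisher--von Mises--Langevin samples this covers all concentrations above the detection threshold.
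\end{abstract}

\section{Introduction}

Directions of remanent magnetization, of winds and of animal movements are recorded as points of the unit sphere $\Sp\subset\R^k$. Their statistical analysis, which owes much to Fisher~(1953), is surveyed in Mardia and Jupp~(2000). A basic question, notably in palaeomagnetism, is whether samples collected at $m$ sites point in the same direction. If $\theta_i$ is the location of the $i$th population, this is the ANOVA problem of testing $\mathcal H_0:\theta_1=\dots=\theta_m$. The common location is unknown, and the populations may differ in shape and in concentration. The observations are therefore not exchangeable under the null.

The closest earlier work is Ley, Swan and Verdebout~(2017), hereafter LSV. They assume fixed rotationally symmetric densities with increasing angular functions and finite Fisher information, and sample sizes in stable proportions. Their main result (Proposition~5.2 of the arXiv version) associates with each $m$-tuple $\underline f$ of angular functions a rank test which has asymptotic level $\alpha$ in this model and is locally and asymptotically most stringent at $\underline f$. They also show that the test of Watson~(1983) is optimal at Fisher--von Mises--Langevin (FvML) densities. Two-sample rank tests had been studied by Tsai~(2009).

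Other work follows three lines. Likelihood-based tests have been developed for FvML samples by Rumcheva and Presnell~(2017) and SenGupta and Kulkarni~(2020), and for elliptically symmetric angular Gaussian samples by Tsagris~(2026). The bootstrap procedures of Beran and Fisher~(1998), Amaral \emph{et al.}~(2007) and Heslop \emph{et al.}~(2023) need no symmetry, but they rest on sample means and their level is asymptotic. The measure-transportation tests of Hallin \emph{et al.}~(2024) are distribution-free under the smaller null hypothesis that the $m$ distributions coincide. For the one-sample problem under rotational symmetry, Paindaveine and Verdebout~(2017, 2020) obtained optimality results under vanishing and under diverging concentration. We know of no test of $\mathcal H_0$ that has been shown to be optimal throughout the model of LSV, nor of an optimal test whose level is controlled over that model in finite samples.

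This paper provides one test with both properties. Our main result, Proposition~\ref{main}, improves on that of LSV in four respects.
\begin{itemize}
\item[(a)] The level is at most $\alpha$ for all sample sizes; this is what we mean by \emph{exact}.
\item[(b)] No reference density is chosen. The test is asymptotically equivalent to the most stringent parametric test built from the true densities.
\item[(c)] Rotational symmetry is replaced by invariance under one reflection, and monotonicity is dropped. Oval contours and multimodal densities are allowed.
\item[(d)] The sample sizes may be of different orders, and the densities may vary with them. High, fixed and low concentration are covered by the same statement and may occur together.
\end{itemize}

For each candidate value of the common location we perform a randomization test, obtained by reflecting observations through the candidate. We reject $\mathcal H_0$ if every candidate is rejected. Several ingredients are borrowed. Maximizing a $p$-value over a nuisance parameter is classical (see Berger and Boos~1994, Dufour~2006). Hemerik \emph{et al.}~(2020) flip the signs of effective scores, with asymptotic validity when the nuisance is estimated. Chaudhuri and Zivot~(2011) and D.~Andrews~(2017) show that projecting a $C(\alpha)$ statistic need not cost power, and the device of adding a small multiple of an omnibus statistic is taken from I.~Andrews~(2018). Adaptation in symmetric location models goes back to Stein~(1956), Beran~(1974), Stone~(1975) and Bickel~(1982). Our score estimator is a symmetrized spherical version of the kernel ridge estimators studied by Li and Turner~(2018) and Zhou \emph{et al.}~(2020). What has to be done here is to make the estimation of the scores compatible with the reflections, and to control the resulting $p$-value over the whole sphere and at all scales.

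Section~\ref{sym} describes the model. Section~\ref{lan} derives the parametric benchmark. The test is built in Section~\ref{test}. Section~\ref{opt} contains the main result and asymptotic relative efficiencies, and Section~\ref{comp} gives a version that can be computed in polynomial time. All proofs are in the Appendix.

\section{Reflective symmetry}\label{sym}

The integers $k,m\ge2$ and the level $\alpha\in(0,1)$ are fixed. We observe $X_{ij}\in\Sp$, $j=1,\dots,n_i$, $i=1,\dots,m$, and put $n:=\sum_in_i$. Geodesic distance is denoted by $d$. For $\theta\in\Sp$ and $u\in\theta^\perp$, let
$$\Pi_\theta:=I_k-\theta\theta',\qquad R_\theta:=2\theta\theta'-I_k,\qquad A_{\theta,u}:=u\theta'-\theta u',\qquad O_{\theta,u}:=\exp(A_{\theta,u}).$$
Thus $R_\theta$ is the reflection through $\theta$, and $O_{\theta,u}$ is the rotation that moves $\theta$ through the angle $\|u\|$ in the direction of $u$. The level of our test relies only on the following condition.

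\medskip
\noindent{\sc Assumption A.} The $X_{ij}$ are independent, $R_{\theta_i}X_{ij}$ has the same law as $X_{ij}$, and $\E[X_{ij}'\theta_i]\ge0$.
\medskip

From now on, $\mathcal H_0$ is the hypothesis that Assumption~A holds with $\theta_1=\dots=\theta_m$.

To discuss power we need densities. Let $\mathcal D$ be the set of densities $q$ on $\Sp$ such that $\sqrt q$ belongs to the Sobolev space $H^1(\Sp)$, $\E_q[X]=\rho\theta$ for some $\rho>0$ and $\theta\in\Sp$, and $q\circ R_\theta=q$. We call $\theta$ the location of $q$. The \emph{score} $\ell:\Sp\to\theta^\perp$ is defined, $q$-almost everywhere, by
$$u'\ell(x)\sqrt{q(x)}=-2\,(\nabla\sqrt q(x))'A_{\theta,u}x,\qquad u\in\theta^\perp .$$
The information $\Gamma:=\E_q[\ell\ell']$ is viewed as an operator on $\theta^\perp$. If $q(x)\propto f(x'\theta)$, then $\ell(x)=(\dot f/f)(x'\theta)\Pi_\theta x$, as in LSV. Let $\sigma\in(0,1)$ be the smallest median of $\|\Pi_\theta X\|$, and put
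$$Y:=(X-\theta)/\sigma,\qquad\bar\ell:=(\sigma/\rho)\,\ell .$$
High concentration makes $\sigma$ small, and closeness to uniformity makes $\rho$ small.

We call a family $\mathcal Q\subset\mathcal D$ \emph{regular} if for every $\gamma>0$ there is $L\ge1$ with the following property. For each $q\in\mathcal Q$ there is an $L$-Lipschitz map $b:\R^k\to\theta^\perp$, bounded by $L$, such that
\begin{equation}\label{reg}
\PP_q(\|Y\|>L)\le\gamma\qquad\mbox{and}\qquad\E_q\|\bar\ell(X)-b(Y)\|^2\le\gamma .
\end{equation}
Regularity is preserved by finite unions and by adding all rotated copies of the members. It places no restriction on a fixed density.

\begin{Prop}\label{examples}
The following families are regular.
\begin{itemize}
\item[(i)] Any finite subset of $\mathcal D$. Moreover, $\mathcal D$ contains every density considered by LSV, that is, every $q(x)\propto f(x'\theta)$ with $f$ positive, absolutely continuous and strictly increasing on $[-1,1]$ and $\E_q\|\ell\|^2<\infty$.
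\item[(ii)] For fixed $c_0<1/2$, the family of all densities $q(x)\propto\exp\{\kappa(x'\theta+x'\Omega x)\}$ with $\kappa\in(0,\infty)$, $\Omega$ symmetric, $\Omega\theta=0$ and $\|\Omega\|\le c_0$.
\item[(iii)] For fixed $\mu>(k-1)/2$, the family of all densities $q(x)\propto(a^2+\|x-\theta\|^2)^{-\mu}$ with $a\in(0,\infty)$.
\end{itemize}
\end{Prop}

Family (ii) contains all FvML densities ($\Omega=0$) and the densities of Kent~(1982) that stay away from bimodality. Family (iii) has heavy tails; $\mu=k-1$ gives the spherical Cauchy densities.

\medskip
\noindent{\sc Assumption B.} The samples are independent, and the $i$th one is i.i.d.\ with density $q_i$. The $q_i$ may depend on $n$, but they belong to a fixed regular family. With $\theta_i,\rho_i,\sigma_i,\ell_i,\Gamma_i$ the quantities attached to $q_i$, we have $N_i:=n_i\rho_i^2\to\infty$ for each $i$.
\medskip

For fixed densities in $\mathcal D$, this only says that $\min_in_i\to\infty$. For FvML densities it says that $n_i\min(1,\kappa_i^2)\to\infty$ for each $i$. The precision with which the $i$th sample determines its location will turn out to be
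$$\delta_i:=\sigma_i/\sqrt{N_i}.$$

\section{LAN and optimal parametric tests}\label{lan}

Let Assumption~B hold with $\theta_1=\dots=\theta_m=\theta$. After a rotation we may suppose that $\theta$ does not depend on $n$. For $t=(t_1,\dots,t_m)\in(\theta^\perp)^m$, let $\PP_t$ be the law of the rotated observations $O_{\theta,\delta_it_i}X_{ij}$. In this local model the null hypothesis reads $\delta_1t_1=\dots=\delta_mt_m$. Put
$$\Delta_i:=\sum_j\ell_i(X_{ij}),\quad J_i:=n_i\Gamma_i,\quad Z_i:=\delta_i\Delta_i,\quad V_i:=\delta_i^2J_i,\quad w_i:=\frac{\delta_i^{-1}}{(\sum_l\delta_l^{-2})^{1/2}}.$$
For any vectors $\Delta_i$ and positive semidefinite operators $J_i$, define, with Moore--Penrose inverses,
$$F(\Delta,J):=\sum_i\Delta_i'J_i^-\Delta_i-\Big(\sum_i\Delta_i\Big)'\Big(\sum_iJ_i\Big)^-\Big(\sum_i\Delta_i\Big).$$
The parametric statistic and its non-centrality parameter are
$$Q_{\underline q}:=F(\Delta,J),\qquad\Lambda^{(n)}(t):=\min_{v\in\theta^\perp}\sum_i(t_i-w_iv)'V_i(t_i-w_iv).$$
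Under rotational symmetry, $Q_{\underline q}$ is the statistic $Q^{(n)}_{\underline f}$ of LSV. It uses both the true densities and the true $\theta$. Let $\nu:=(m-1)(k-1)$ and $\Psi(x):=\PP(\chi^2_\nu\ge x)$. Let $\beta(c)$ be the probability that a $\chi^2_\nu$ variable with non-centrality $c$ exceeds $\Psi^{-1}(\alpha)$.

Optimality has the following meaning. Consider any subsequence along which the $V_i$ and $w_i$ converge, and let $\Lambda$ be the limit of $\Lambda^{(n)}$. Let $\mathcal C_\alpha$ be the class of sequences of tests $\phi$ with $\limsup\E_{t^{(n)}}\phi\le\alpha$ for all bounded sequences $t^{(n)}$ in the null. These tests may use the $q_i$. The power envelope is $\beta^*(t):=\sup_{\phi\in\mathcal C_\alpha}\limsup\E_t\phi$. A member of $\mathcal C_\alpha$ is \emph{locally and asymptotically most stringent} if it minimizes
$$\sup_{t:\Lambda(t)>0}\{\beta^*(t)-\liminf\E_t\phi\}$$
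over $\mathcal C_\alpha$. It is \emph{locally and asymptotically maximin} if it maximizes $\inf_{\Lambda(t)=c}\liminf\E_t\phi$ for every $c>0$.

\begin{Prop}\label{LAN}
Let Assumption~B hold with a common location, and let $t=t^{(n)}$ be bounded.
\begin{itemize}
\item[(i)] The eigenvalues of the $V_i$ are bounded away from $0$ and $\infty$. Under $\PP_0$, the vector $(V_i^{-1/2}Z_i)_{i\le m}$ is asymptotically standard normal, and
$$\log\frac{d\PP_t}{d\PP_0}=\sum_i\Big(t_i'Z_i-\frac12t_i'V_it_i\Big)+\oP(1).$$
\item[(ii)] $\PP_t(\Psi(Q_{\underline q})\le\alpha)=\beta(\Lambda^{(n)}(t))+o(1)$.
\item[(iii)] A member of $\mathcal C_\alpha$ whose power is at least $\beta(\Lambda^{(n)}(t))-o(1)$ for every fixed $t$ is locally and asymptotically most stringent and maximin.
\end{itemize}
\end{Prop}

\section{Reflection-based tests}\label{test}

Fix a candidate $\eta\in\Sp$ for the common location. We first treat one sample $X_1,\dots,X_n$, dropping the index $i$ (so $n$ stands for $n_i$ until the samples are combined).

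Let $\tilde s(\eta)$ be the $\lceil3n/4\rceil$th smallest of the $\|\Pi_\eta X_j\|$. The bandwidth $s=s(\eta)$ is the smallest of the numbers $1,\frac12,\frac14,\dots$ that is at least $\tilde s(\eta)$, with $s=1$ if $\tilde s(\eta)=0$. The ridge parameter is
$$\lambda=\lambda(\eta):=\{1+n(\bar X'\eta)^2\}^{-1/8}.$$
Let $\mathbb H$ be the reproducing kernel Hilbert space of the kernel $\exp(-\|y-z\|^2/2)$ on $\R^k$, and let $\Phi$ be its feature map, so that $\langle h,\Phi(z)\rangle=h(z)$. Define $g(x)\in\mathbb H$ and the linear map $G(x):\eta^\perp\to\mathbb H$ by
$$g(x):=\frac12\{\Phi(x/s)-\Phi(R_\eta x/s)\},\qquad G(x)u:=s\,\frac{d}{d\tau}g(O_{\eta,\tau u}x)\Big|_{\tau=0}.$$
With $^*$ denoting adjoints, put
$$\hat\Sigma:=\frac1n\sum_jg(X_j)\otimes g(X_j),\qquad\hat D:=\frac1n\sum_jG(X_j),\qquad\hat B:=\hat D^*(\hat\Sigma+\lambda)^{-1}.$$
We estimate the score and the information in the sample by
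$$\hat\ell(x):=s^{-1}\hat Bg(x),\qquad\hat J:=ns^{-2}\hat B\hat D .$$
These only involve the kernel, its derivatives and one $n\times n$ inverse. Indeed, if $\mathbf K$ is the Gram matrix of the $g(X_j)$, then
$$\lambda(\hat\Sigma+\lambda)^{-1}=I-\sum_{j,l}\{(\mathbf K+n\lambda I_n)^{-1}\}_{jl}\,g(X_j)\otimes g(X_l).$$
To discard distant candidates we also use $\zeta:=(\zeta_1,\zeta_2)$, where
$$\zeta_1(x):=\Pi_\eta x,\qquad\zeta_2(x):=\Pi_\eta x/(s^2+\|\Pi_\eta x\|^2)^{1/2}.$$

We now combine the samples. For signs $\eps=(\eps_{ij})\in\{-1,1\}^n$, let
$$\hat\Delta_i(\eta,\eps):=\sum_j\eps_{ij}\hat\ell_i(X_{ij}),\qquad W_i(\eta,\eps):=\frac1{n_i}\Big\|\sum_j\eps_{ij}\zeta(X_{ij})\Big\|^2,$$
each sample using its own bandwidth, and
$$T(\eta,\eps):=F\big(\hat\Delta(\eta,\eps),\hat J(\eta)\big)+\sum_i\lambda_i(\eta)W_i(\eta,\eps).$$
The observed statistic is $T(\eta,\one)$, where $\one:=(1,\dots,1)$. Its first term is almost constant in $\eta$ near the true location. Its second term is negligible at the true location and large away from its axis. The randomization $p$-value of the candidate is
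$$p(\eta):=2^{-n}\,\#\{\eps:T(\eta,\eps)\ge T(\eta,\one)\}.$$

Reflections do not distinguish $\eta$ from $-\eta$. In order to detect antipodal locations we use the weight
$$\mathcal E(\eta):=\frac1m\sum_i\mathcal E_i(\eta),\qquad\mathcal E_i(\eta):=1+\prod_j\Big(1-\frac{X_{ij}'\eta}{2\sqrt{n_i}}\Big)-\prod_j\Big(1-\frac{X_{ij}'\eta}{4\sqrt{n_i}}\Big).$$
It is an e-value, used to weight a $p$-value as in Ignatiadis \emph{et al.}~(2024). Our test $\hat\phi$ rejects $\mathcal H_0$ when
$$\hat p:=\sup_{\eta\in\Sp}\frac{p(\eta)}{\mathcal E(\eta)}\le\alpha .$$
The ratio is jointly Borel in $\eta$ and the data, so $\hat p$ is universally measurable.

\begin{Prop}\label{exact}
For all sample sizes and all $\eta\in\Sp$:
\begin{itemize}
\item[(i)] $\mathcal E_i(\eta)\ge1/2$, $F(\hat\Delta(\eta,\eps),\hat J(\eta))\ge0$ and $p(\eta)\le m(k+1)/T(\eta,\one)$;
\item[(ii)] if Assumption~A holds with $\theta_1=\dots=\theta_m=\eta$, then $\PP(p(\eta)\le a\,\mathcal E(\eta))\le a$ for all $a\ge0$.
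\end{itemize}
\end{Prop}

\section{Uniform optimality}\label{opt}

Our main result shows that estimating the scores and maximizing over the sphere have no asymptotic cost.

\begin{Prop}\label{main}
\begin{itemize}
\item[(i)] For all $n_1,\dots,n_m$ and every distribution in $\mathcal H_0$, we have $\PP(\hat p\le\alpha)\le\alpha$.
\item[(ii)] Let Assumption~B hold with a common location, and let $t=t^{(n)}$ be bounded. Then, under $\PP_t$,
$$\hat p=\Psi(Q_{\underline q})+\oP(1).$$
Hence $\hat\phi$ rejects with probability $\beta(\Lambda^{(n)}(t))+o(1)$, which is $\alpha+o(1)$ under the null.
\item[(iii)] The test $\hat\phi$ is locally and asymptotically most stringent and maximin at every sequence $(q_1,\dots,q_m)$ as in (ii). In particular, this is so at every $m$-tuple of densities in the model of LSV.
\item[(iv)] If Assumption~B holds and $\max_{i,l}d(\theta_i,\theta_l)/(\delta_i+\delta_l)\to\infty$, then $\hat p\to0$ in probability.
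\end{itemize}
\end{Prop}

\begin{rem}\rm
Up to subsequences, (ii) and (iv) cover all alternatives that satisfy Assumption~B. Indeed, suppose that the ratio in (iv) is bounded, and let $\theta$ be the location of the sample with the smallest $\delta_i$. Then $d(\theta_i,\theta)=O(\delta_i)$ for all $i$, so the law of the data is of the form $\PP_t$ with $t$ bounded.
\end{rem}

\begin{rem}\rm
The condition $N_i\to\infty$ marks the detection threshold. Take $m=2$ and an FvML first sample with $n_1\to\infty$ and $N_1$ bounded. Moving $\theta_1$ to $\theta_2$ changes the law of the data by a Kullback--Leibler divergence of at most $2n_1\kappa_1\rho_1=O(1)$. No test of level $\alpha$ can then have power tending to one, whatever the locations. Part (i) still applies in this regime.
\end{rem}

\begin{rem}\rm
We claim no validity for skew distributions, for which the bootstrap tests quoted in the Introduction are designed. In finite samples $\hat\phi$ may be conservative. Its tuning constants were chosen to keep the proofs simple, and we have not studied its power numerically.
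\end{rem}

We finish with Pitman asymptotic relative efficiencies (AREs) in the case where all samples have the same fixed angular function $f$. Let $\tilde F$ be the distribution function of $X'\theta$, and let $K_f(u)$ be the value of $\|\ell(x)\|$ when $x'\theta=\tilde F^{-1}(u)$. Write $\phi_K$ for the rank test of LSV with continuous score function $K$ on $[0,1]$, and $\phi_{\rm FvML}$ for their pseudo-FvML test. Dividing our non-centrality parameter by theirs gives
$${\rm ARE}(\hat\phi/\phi_K)=\frac{\int_0^1K^2\,\int_0^1K_f^2}{(\int_0^1KK_f)^2},\qquad{\rm ARE}(\hat\phi/\phi_{\rm FvML})=\frac{\E\|\ell(X)\|^2\;\E\|\Pi_\theta X\|^2}{(\E[\ell(X)'\Pi_\theta X])^2}.$$
By the Cauchy--Schwarz inequality both are at least one. Equality requires that $K$ be proportional to $K_f$ in the first case, and that $f$ be FvML in the second. Both ratios are unbounded over the model of LSV. For $f(z)=2+\tanh(z/a)$ with $a\to0$, the quantity $\int K_f=\E\|\ell\|$ stays bounded, whereas $\int K_f^2=\E\|\ell\|^2$ is of order $1/a$.

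\section{Computation}\label{comp}

Replacing the supremum in $\hat p$ by a maximum over a grid could destroy exactness, because the true location need not lie on the grid. A small perturbation of the data repairs this. Replace each $X_{ij}$ by
$$X_{ij}^\circ:=\frac{X_{ij}+\xi_{ij}/n}{\|X_{ij}+\xi_{ij}/n\|},$$
where the $\xi_{ij}$ are independent standard normal vectors. Draw independent uniform sign vectors $\eps^1,\dots,\eps^n$. Let $\Theta_n\subset\Sp$ be a deterministic $n^{-5/2}$-net with $O(n^{5(k-1)/2})$ points. From the perturbed data compute
$$\hat p^\circ:=\frac1n+\max_{\eta\in\Theta_n}\frac{1+\#\{l\le n:T(\eta,\eps^l)\ge T(\eta,\one)\}}{(n+1)\,\mathcal E(\eta)}.$$
For fixed $k$, this takes polynomially many arithmetic operations and kernel evaluations.

\begin{Prop}\label{grid}
The test that rejects when $\hat p^\circ\le\alpha$ satisfies Part (i) of Proposition~\ref{main}. It also satisfies Parts (iii) and (iv) provided that $\int\|\nabla\sqrt{q_i}\|^2=o(n)$ for all $i$, and so in particular for fixed densities.
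\end{Prop}

\section*{Appendix}

Constants $c,C>0$ may change from line to line and do not depend on $n$. In arguments about one sample with location $\theta$ we drop the index $i$, and write $R,A_u,O_u$ for $R_\theta,A_{\theta,u},O_{\theta,u}$. A function $h$ is called odd if $h\circ R=-h$.

We first record some facts about $q\in\mathcal D$. Since $RA_uR=-A_u$, the score is odd, hence centred. The maps $U_uh:=h\circ O_{-u}$ are unitary on $L^2(\Sp)$. Approximating $\sqrt q$ in $H^1$ by smooth functions gives
\begin{equation}\label{ftc}
U_u\sqrt q-\sqrt q=\frac12\int_0^1U_{\tau u}(u'\ell\sqrt q)\,d\tau,\qquad\|U_u\sqrt q-\sqrt q\|_2\le\frac12(u'\Gamma u)^{1/2}.
\end{equation}
For smooth $h$, differentiating $\E h(O_{\tau u}X)=\int h\,(U_{\tau u}\sqrt q)^2$ at $\tau=0$ gives
\begin{equation}\label{ibp}
\E[\nabla h(X)'A_uX]=\E[h(X)\,u'\ell(X)].
\end{equation}
In particular, $\E[(u'X)(u'\ell(X))]=\rho$ for every unit vector $u\in\theta^\perp$.

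\medskip
\noindent{\bf Proof of Proposition \ref{examples}.}
(i) For a single density, \eqref{reg} holds because $Y$ is bounded and bounded Lipschitz functions are dense in $L^2(q)$. If $q$ is as in LSV, then $\sqrt q$ is an absolutely continuous function of $d(x,\theta)$ with $\int\|\nabla\sqrt q\|^2=\E\|\ell\|^2/4<\infty$, so it lies in $H^1$. Strict monotonicity gives $\rho>0$.

(ii) Let $r=\|x-\theta\|$. Then $x'\theta+x'\Omega x-1$ lies between $-(\frac12+c_0)r^2$ and $-(\frac12-c_0)r^2$. For $\kappa\ge1$ it follows that
$$c\,\kappa^{(k-1)/2}e^{-C\kappa r^2}\le q(x)\le C\kappa^{(k-1)/2}e^{-c\kappa r^2},$$
and for $\kappa\le1$ that $c\le q\le C$. Hence $\sigma\asymp\min(1,\kappa^{-1/2})$, each moment of $\|Y\|$ is bounded over the family, and $\PP(|X'\theta|\ge1/2)\ge c$. Changing the sign of the coordinate $x'\theta$ leaves $x'\Omega x$ unchanged, so
$$\rho=\E[|X'\theta|\tanh(\kappa|X'\theta|)]\asymp\min(1,\kappa).$$
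Differentiation yields
$$\bar\ell(X)=\frac{\kappa\sigma^2}{\rho}\{\Pi_\theta Y-2(1+\sigma Y'\theta)\Omega Y\}.$$
This is a quadratic polynomial in $Y$ with bounded coefficients. Multiplying it by a Lipschitz cut-off at a large radius gives \eqref{reg}.

(iii) Here $\ell(x)=2\mu\Pi_\theta x/(a^2+r^2)$. For $a\le1$ we have $q\asymp a^{1-k}(1+r^2/a^2)^{-\mu}$. Since $2\mu>k-1$, the laws of $\|X-\theta\|/a$ are tight and $\sigma\asymp a$. Also $\rho\asymp1$, because $\rho$ is positive, continuous in $a$, and tends to $1$ as $a\to0$. For $a\ge1$ we have $q\asymp1$, $\sigma\asymp1$ and $(k-1)\rho=\E[X'\ell(X)]\asymp a^{-2}$. In both cases
$$\bar\ell(X)=\frac{2\mu\sigma^2}{\rho a^2}\,\frac{\Pi_\theta Y}{1+\sigma^2\|Y\|^2/a^2},\qquad\frac{\sigma^2}{\rho a^2}\asymp1 .$$
For $a\le1$ this is a uniformly bounded and uniformly Lipschitz function of $Y$. For $a\ge1$, $Y$ is uniformly bounded and a cut-off applies.\cqfd

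\noindent{\bf Proof of Proposition \ref{LAN}.}
(i) By independence it suffices to treat one sample. We have $Z=n^{-1/2}\sum_j\bar\ell(X_j)$ and $V=\E[\bar\ell\bar\ell']$. By \eqref{reg}, the variables $\|\bar\ell(X)\|^2$ are uniformly integrable. This bounds $V$ and gives Lindeberg's condition.

For the lower bound, let $u\in\theta^\perp$ be a unit vector. The identity following \eqref{ibp} gives $u'Vu\ge\sigma^2$, so only subsequences with $\sigma\to0$ need attention. Taking $h(x)=\arctan(u'x/\sigma)$ in \eqref{ibp}, we get
$$\frac\pi2(u'Vu)^{1/2}\ge\sigma\,\E[h(X)u'\ell(X)]=\E\Big[\frac{X'\theta}{1+(u'Y)^2}\Big].$$
The right-hand side is eventually at least $c$, because $Y$ is tight and $X'\theta\to1$ in probability.

Now let $u=\delta t$ and $a=t'\bar\ell$, so that $u'\ell=a/\sqrt n$. Approximating $a$ by $t'b(Y)$ gives, for $\tau\in[0,1]$,
$$\|(U_{\tau u}-I)(a\sqrt q)\|_2\le\|t\|\big\{2\sqrt\gamma+L\|u\|/\sigma+L\|(U_{\tau u}-I)\sqrt q\|_2\big\}.$$
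The last two terms are $O(N^{-1/2})$ and $\gamma$ is arbitrary. Hence \eqref{ftc} yields
$$\|\sqrt n(U_u\sqrt q-\sqrt q)-\tfrac12a\sqrt q\|_2\to0 .$$
The variables $S_j:=2(U_u\sqrt q/\sqrt q-1)(X_j)$ therefore satisfy $\E(\sqrt nS_j-a(X_j))^2\to0$ and $n\E S_j=-n\|U_u\sqrt q-\sqrt q\|_2^2=-\frac14t'Vt+o(1)$. Together with uniform integrability, this gives
$$\sum_jS_j=t'Z-\tfrac14t'Vt+\oP(1),\qquad\sum_jS_j^2=t'Vt+\oP(1),\qquad\max_j|S_j|=\oP(1).$$
Expanding the log-likelihood ratio $2\sum_j\log(1+S_j/2)$ proves (i).

(ii) For any $\Delta_i$ and invertible $J_i$, with $Z_i=\delta_i\Delta_i$ and $V_i=\delta_i^2J_i$,
\begin{equation}\label{F}
F(\Delta,J)=\min_v\sum_i\|J_i^{1/2}(J_i^{-1}\Delta_i-v)\|^2=\min_v\sum_i\|V_i^{-1/2}Z_i-w_iV_i^{1/2}v\|^2 .
\end{equation}
The last expression is the squared distance to a subspace of dimension $k-1$. It is continuous in $(Z,V,w)$ when the $V_i$ are positive definite and $\|w\|=1$. Along subsequences on which $V,w,t$ converge, Le Cam's third lemma shows that under $\PP_t$ the $Z_i$ tend to independent $\mathcal N(V_it_i,V_i)$ vectors. So $Q_{\underline q}$ tends in law to $\chi^2_\nu$ with non-centrality $\Lambda(t)$.

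(iii) Let $\phi\in\mathcal C_\alpha$. Along a further subsequence, $(\phi,Z)$ converges in law under $\PP_0$, say to $(\phi_\infty,Z_\infty)$. By Le Cam's third lemma, whenever $t^{(n)}\to t$, $\E_{t^{(n)}}\phi$ tends to the power at $t$ of the test $\E[\phi_\infty|Z_\infty]$ in the Gaussian model just described. That test has level $\alpha$ on the subspace $\{(w_iv)_{i\le m}:v\in\theta^\perp\}$.

By the Neyman--Pearson lemma, $\beta^*(t)\le\PP(\mathcal N(\Lambda(t)^{1/2},1)>z_\alpha)$, where $z_\alpha$ is the upper normal quantile. The one-sided test based on $\sum_i(t_i-w_iv_t)'Z_i$, where $v_t$ is the minimizer in $\Lambda(t)$, attains this bound. Hence $\beta^*$ is a function of $\Lambda$.

Next, equip the parameter space with the inner product given by the $V_i$. Apply the Neyman--Pearson lemma to $t=0$ against the uniform mixture over the sphere of radius $\sqrt c$ in the orthogonal complement of the null subspace. The best test is the chi-square test, so $\inf_{\Lambda(t)=c}\liminf\E_t\phi\le\beta(c)$. This proves the maximin claim. Since $\beta^*$ is constant on each set $\{\Lambda=c\}$, most stringency follows.\cqfd

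\noindent{\bf Proof of Proposition \ref{exact}.}
(i) Put $y_j=X_{ij}'\eta/(2\sqrt{n_i})$ and $\Xi_i=\prod_j(1-y_j/2)$. The ratio $(1-y_j)/(1-y_j/2)^2$ lies between $1-1/(9n_i)$ and $1$. Therefore
\begin{equation}\label{E}
1-\Xi_i+\tfrac89\Xi_i^2\le\mathcal E_i\le1-\Xi_i+\Xi_i^2,\qquad\big|\log\Xi_i+\tfrac14\sqrt{n_i}\,\bar X_i'\eta\big|\le\tfrac1{16}.
\end{equation}
In particular $\mathcal E_i\ge23/32$.

Each $\hat\Delta_i$ lies in the range of $\hat D_i^*$, which is the range of $\hat J_i$. Thus $\hat\Delta_i'\hat J_i^-\hat\Delta_i=\max_v(2v'\hat\Delta_i-v'\hat J_iv)$, and likewise for the sums over $i$. A sum of maxima dominates the maximum of the sum, so $0\le F\le\sum_i\hat\Delta_i'\hat J_i^-\hat\Delta_i$. For uniform $\eps$, the covariance of $\hat\Delta_i$ is $n_is_i^{-2}\hat B_i\hat\Sigma_i\hat B_i^*\le\hat J_i$, and the mean of $W_i$ is at most $2$. So the mean of $T(\eta,\eps)$ is at most $m(k-1)+2m$, and Markov's inequality applies.

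(ii) Let $\eps\cdot X$ be the data set in which $X_{ij}$ is replaced by $R_\eta X_{ij}$ whenever $\eps_{ij}=-1$. This is a group action that preserves the law of the data. It leaves $s_i$, $\lambda_i$ and $\mathcal E$ unchanged, since they only depend on the $X_{ij}'\eta$. The functions $g$ and $\zeta$ change sign under $R_\eta$. From $g(O_{\eta,\tau u}R_\eta x)=-g(O_{\eta,-\tau u}x)$ we get $G(R_\eta x)=G(x)$. Hence $\hat\Sigma_i,\hat D_i,\hat B_i,\hat J_i$ are unchanged too, and $T(\eta,\eps)$ is the statistic $T(\eta,\one)$ computed from $\eps\cdot X$.

Given its orbit, the data set is uniformly distributed on it. So $\PP(p(\eta)\le x\,|\,\mbox{orbit})\le x$ for all $x\ge0$, and $\PP(p(\eta)\le a\,\mathcal E(\eta))\le a\,\E[\mathcal E(\eta)]$. Finally, independence and $\E[X_{ij}'\eta]\ge0$ show that the expectation of the first product in $\mathcal E_i$ is at most that of the second. Thus $\E[\mathcal E(\eta)]\le1$.\cqfd

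The proof of Proposition~\ref{main} rests on two lemmas. Both concern one sample satisfying Assumption~B. Put
$$r:=N^{1/8}\delta=\sigma N^{-3/8},\qquad\mathcal B:=\{\eta:d(\eta,\theta)\le r\},\qquad\lambda_0:=(1+N)^{-1/8}.$$

\begin{Lem}\label{far}
(a) With probability tending to one, $\sigma/2\le s(\eta)\le C\sigma$ for all $\eta\in\mathcal B$. Uniformly on $\mathcal B$, $\sqrt n\bar X'\eta=\sqrt N+\OP(1)$ and $\lambda(\eta)=\lambda_0+\OP(N^{-1/2})$.

(b) The infimum of $\lambda(\eta)W(\eta,\one)$ over $\eta\notin\mathcal B\cup(-\mathcal B)$ tends to infinity in probability.
\end{Lem}

\noindent{\bf Proof.}
Write $d=d(\eta,\theta)$.

(a) We have $\PP(\|\Pi_\theta X\|\le\sigma)=1/2$. By \eqref{reg} with $\gamma=1/8$, also $\PP(\|\Pi_\theta X\|\le L\sigma)\ge7/8$. Since $\|\Pi_\eta-\Pi_\theta\|=\sin d$, it follows that, with probability tending to one,
\begin{equation}\label{s}
\sigma\le\tilde s(\theta)\le L\sigma,\qquad|\tilde s(\eta)-\tilde s(\theta)|\le\sin d\quad\mbox{for all }\eta .
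\end{equation}
This gives the bounds on $s$. The other claims follow from $\sqrt n\|\bar X-\rho\theta\|=\OP(1)$ and $1-\cos r\le N^{-3/4}$.

(b) Since $\lambda$ and $W$ take the same values at $\eta$ and $-\eta$, we may assume $r\le d\le\pi/2$. With probability tending to one, $\lambda(\eta)\ge(1+n\|\bar X\|^2)^{-1/8}\ge cN^{-1/8}$ for all $\eta$. It therefore suffices to prove that, uniformly,
\begin{equation}\label{W}
W(\eta,\one)^{1/2}\ge cN^{1/8}-\OP(1).
\end{equation}
Passing to subsequences, we may suppose that $\sigma$ is bounded away from zero or tends to zero. In the first case, \eqref{W} follows from $\sqrt n\|\Pi_\eta\bar X\|\ge\sqrt N\sin d-\OP(1)$.

Suppose that $\sigma\to0$, so that $\PP(X'\theta\ge1/2)\to1$. Consider the indicators of the sets $\{x:\|\Pi_\eta x\|\le s\}$ and the functions $e'\zeta_2$, indexed by $\eta,e\in\Sp$ and $s>0$. They are bounded by one. Their subgraphs are Boolean combinations of a fixed number of polynomial inequalities of bounded degree, so they form VC classes. Over these classes, empirical and true means differ by $\OP(n^{-1/2})$, uniformly in the underlying law (van der Vaart and Wellner~1996, Theorems~2.6.7 and~2.14.1).

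In particular, with probability tending to one, every set $\{x:\|\Pi_\eta x\|\le\tilde s(\eta)\}$ has $q$-measure at least $2/3$. Its intersection with its image under $R$ has measure at least $1/3$, and so contains a point $x$ with $x'\theta\ge1/2$. Since $x+Rx=2(x'\theta)\theta$, we get $\sin d\le\|\Pi_\eta(x+Rx)\|\le2\tilde s(\eta)$. With \eqref{s} this gives $\sigma\le3\tilde s(\eta)$, and hence
\begin{equation}\label{s2}
(\sigma+\sin d)/5\le s(\eta)\le2L(\sigma+\sin d).
\end{equation}

Now fix a deterministic pair $(\eta,s)$ satisfying \eqref{s2}. Write $\eta=\theta\cos d+v\sin d$ with $v\in\theta^\perp$ a unit vector, and let $e=\theta\sin d-v\cos d$. Put $y=X'\theta\sin d$ and $z=X'v\cos d$, and let $X_\perp$ be the component of $X$ orthogonal to $\theta$ and $v$. Then $e'\zeta_2(X)=\psi(y-z)$, where $\psi(a):=a/(s^2+\|X_\perp\|^2+a^2)^{1/2}$. The reflection $R$ changes the sign of $z$ and preserves $y$ and $\|X_\perp\|$. Therefore
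$$\E[e'\zeta_2(X)]=\frac12\,\E\int_{z-y}^{z+y}\dot\psi(a)\,da,\qquad\frac{s^2}{(s^2+\|X_\perp\|^2+a^2)^{3/2}}\le\dot\psi(a)\le\frac1s .$$
The event $\{\|\Pi_\theta X\|\le\sigma,\ X'\theta\ge1/2\}$ eventually has probability at least $1/3$. On it, $\|X_\perp\|^2+a^2\le(\sigma+\sin d)^2\le25s^2$ over the range of integration. The integral is negative only when $X'\theta<0$. Consequently, for large $n$,
$$\E[e'\zeta_2(X)]\ge\Big\{\frac{26^{-3/2}}6-\PP(X'\theta<0)\Big\}\frac{\sin d}s\ge\frac{c\,\sin d}{\sigma+\sin d}\ge cN^{-3/8}.$$
The uniform bound on empirical means and $n\ge N$ now give \eqref{W}.\cqfd

For $u\in\theta^\perp$ with $\|u\|\le r$, compute $\hat\ell$ and $\hat J$ at $\eta=O_u\theta$. Carry them back to $\theta^\perp$ by setting $\tilde\ell_j:=O_u'\hat\ell(X_j)$ and $\tilde J:=O_u'\hat JO_u$.

\begin{Lem}\label{near}
Uniformly in $\|u\|\le r$,
\begin{gather}
\delta\Big(\sum_j\tilde\ell_j+\tilde Ju\Big)=Z+\oP(1),\qquad\delta^2\tilde J=V+\oP(1),\label{lin}\\
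\delta^2\sum_j\tilde\ell_j\tilde\ell_j'=V+\oP(1),\qquad\delta\max_j\|\tilde\ell_j\|=\oP(1).\label{var}
\end{gather}
\end{Lem}

\noindent{\bf Proof.}
By Lemma~\ref{far}(a), with probability tending to one the bandwidths used on $\mathcal B$ belong to a deterministic set of bounded cardinality. It is thus enough to prove the lemma when $s(\eta)$ is replaced by a deterministic sequence $s\le1$ with $\sigma/2\le s\le C\sigma$.

The kernel is invariant under rotations. Hence $\tilde\ell_j$ and $\tilde J$ are the estimates obtained at the candidate $\theta$ from the data $O_{-u}X_j$, with ridge parameter $\lambda=\lambda(O_u\theta)$. Let $g$ and $G$ refer to the candidate $\theta$. Let $\bar g_u,\hat\Sigma_u,\hat D_u$ be the averages of $g$, $g\otimes g$ and $G$ over the points $O_{-u}X_j$, and let $\hat B_u=\hat D_u^*(\hat\Sigma_u+\lambda)^{-1}$. Put
$$\Sigma=\E[g\otimes g],\qquad D=\E[G],\qquad B=D^*(\Sigma+\lambda_0)^{-1},\qquad\omega=\frac{\sigma}{s\rho}=\frac{\delta\sqrt n}s\asymp\frac1\rho .$$
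Then $\delta\tilde\ell_j=n^{-1/2}\omega\hat B_ug(O_{-u}X_j)$ and $\delta^2\tilde J=\omega^2\hat B_u\hat D_u$. By \eqref{ibp}, $\omega Dt=\E[g\,t'\bar\ell]$ for $t\in\theta^\perp$. Since $\|g\|\le1$, we have $\omega\|D\|=O(1)$.

\smallskip
\emph{Step 1: approximation of the score.} Let $\ell^\dagger:=\omega Bg$. We claim that
\begin{equation}\label{bias}
\omega\|B\|=O(N^{1/16}),\qquad\E\|\ell^\dagger-\bar\ell\|^2\to0 .
\end{equation}
Fix a unit vector $t\in\theta^\perp$ and let $a=t'\bar\ell$. The element $h_t:=\omega B^*t=(\Sigma+\lambda_0)^{-1}\E[ga]$ minimizes
$$\mathcal R(h):=\E(a-\langle h,g\rangle)^2+\lambda_0\|h\|_{\mathbb H}^2,$$
and $\langle h_t,g\rangle=t'\ell^\dagger$. Comparison with $h=0$ gives $\lambda_0\|h_t\|_{\mathbb H}^2\le C$, which is the first claim.

For the second it suffices to show that $\min\mathcal R\to0$. The function $\langle h,g\rangle$ is the odd part of $x\mapsto h(x/s)$. Taking odd parts is a contraction of $L^2(q)$ and $a$ is odd, so
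$$\mathcal R(h)\le\E\{a(X)-h(X/s)\}^2+\lambda_0\|h\|^2_{\mathbb H}.$$
Let $\gamma>0$. Take $b$ from \eqref{reg}, cut it off outside a large ball using the tightness of $Y$, and recall that $s\asymp\sigma$. We obtain $h_0:\R^k\to\R$ with $\E\{a(X)-h_0(X/s)\}^2\le4\gamma$, whose supremum, Lipschitz constant and support diameter are bounded independently of $n$.

Convolve $h_0$ with a Schwartz function of integral one whose Fourier transform has compact support. After a dilation of that function which does not depend on $n$, the result $h$ satisfies $\|h-h_0\|_\infty\le\sqrt\gamma$. The Fourier transform $\mathcal Fh$ is supported in a fixed ball and is bounded in $L^2$. Since $\|h\|^2_{\mathbb H}$ is a constant multiple of $\int|\mathcal Fh(\xi)|^2e^{\|\xi\|^2/2}d\xi$, it is bounded independently of $n$. As $\lambda_0\to0$, we get $\limsup\min\mathcal R\le9\gamma$. This proves \eqref{bias}.

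\smallskip
\emph{Step 2: uniform control of the operators.} Let $H$ be $g\otimes g$ or $G$, regarded as taking values in a Hilbert space of Hilbert--Schmidt operators. The map $\Phi$ has bounded derivatives of all orders, and
$$G(x)t=\tfrac12\{\dot\Phi(x/s)A_tx-\dot\Phi(Rx/s)RA_tx\}.$$
On the unit ball of $\theta^\perp$, the derivatives of order $l\ge1$ of $v\mapsto O_{-sv}x/s$ are $O(s^{l-1})$. So $v\mapsto H(O_{-sv}x)$ and its derivatives up to order $k$ are bounded there, uniformly in $x$ and $s\le1$. Let
$$M(v):=n^{-1}\sum_jH(O_{-sv}X_j)-\E H(O_{-sv}X).$$
Apply Sobolev's inequality to each coordinate of $M$ in an orthonormal basis and sum over coordinates. With $\iota$ ranging over multi-indices, this gives
$$\E\sup_{\|v\|\le1}\|M(v)\|^2\le C\sum_{|\iota|\le k}\int_{\|v\|\le1}\E\|\partial^\iota M(v)\|^2dv\le C/n .$$
This covers all $\|u\|\le r$, since $r\le s$ eventually. Moreover, $H$ is bounded, so \eqref{ftc} gives
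$$\|\E H(O_{-u}X)-\E H(X)\|\le C(u'\Gamma u)^{1/2}\le Cr\rho/\sigma=CN^{1/8}n^{-1/2}.$$
Since $\omega n^{-1/2}\asymp N^{-1/2}$ and $n\ge N$, we conclude that, uniformly in $u$,
\begin{equation}\label{ops}
\omega\|\hat D_u-D\|+\|\hat\Sigma_u-\Sigma\|+|\lambda-\lambda_0|=\OP(N^{-3/8}).
\end{equation}
Now use the identity
$$\hat B_u-B=\{(\hat D_u-D)^*-B(\hat\Sigma_u-\Sigma+\lambda-\lambda_0)\}(\hat\Sigma_u+\lambda)^{-1}.$$
With \eqref{bias}, \eqref{ops} and $1/\lambda=\OP(N^{1/8})$, it yields, uniformly in $u$,
\begin{equation}\label{B}
\omega\|\hat B_u-B\|=\OP(N^{-3/16}),\qquad\omega\|\hat B_u\|=\OP(N^{1/16}).
\end{equation}

\smallskip
\emph{Step 3: conclusion.} By \eqref{bias}--\eqref{B},
$$\omega^2\hat B_u\hat D_u=\E[\ell^\dagger\bar\ell']+\oP(1),\qquad\omega^2\hat B_u\hat\Sigma_u\hat B_u^*=\E[\ell^\dagger(\ell^\dagger)']+\oP(1).$$
The left-hand sides are $\delta^2\tilde J$ and $\delta^2\sum_j\tilde\ell_j\tilde\ell_j'$, and both expectations are $V+o(1)$. Also $\delta\|\tilde\ell_j\|\le n^{-1/2}\omega\|\hat B_u\|=\oP(1)$.

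It remains to prove the first statement in \eqref{lin}. Since $\tau\mapsto O_{\tau u}$ is a one-parameter group, $\bar g_u=\bar g_0-s^{-1}\int_0^1\hat D_{\tau u}u\,d\tau$. Therefore
$$\delta\Big(\sum_j\tilde\ell_j+\tilde Ju\Big)=\omega\hat B_u\Big\{\sqrt n\,\bar g_0+\frac{\sqrt n}s\int_0^1(\hat D_u-\hat D_{\tau u})u\,d\tau\Big\}.$$
As $\sqrt n\|u\|/s\le N^{1/8}\omega$, the second term in braces is $\OP(N^{-1/4})$ by \eqref{ops}. The first is $\OP(1)$, because $g$ is odd and bounded. By \eqref{B}, the right-hand side equals $n^{-1/2}\sum_j\ell^\dagger(X_j)+\oP(1)$. Finally, $\ell^\dagger-\bar\ell$ is odd, hence centred, and it tends to zero in $L^2(q)$. The sum is thus $Z+\oP(1)$.\cqfd

\noindent{\bf Proof of Proposition \ref{main}.}
(i) If $\theta$ is the common location, then $\hat p\ge p(\theta)/\mathcal E(\theta)$, and Proposition~\ref{exact}(ii) applies.

For the other parts, let $\mathcal B_i$ be the ball attached to the $i$th sample. By Lemma~\ref{far}(a) and \eqref{E}, in probability, $\mathcal E_i\to1$ uniformly on $\mathcal B_i$ and $\mathcal E_i\to\infty$ uniformly on $-\mathcal B_i$. Outside these two balls, $p(\eta)\to0$ uniformly, by Lemma~\ref{far}(b) and Proposition~\ref{exact}(i). Put $\mathcal B_\cap:=\bigcap_i\mathcal B_i$. Since $\mathcal E\ge\max(1/2,\mathcal E_i/m)$, we obtain under Assumption~B
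\begin{equation}\label{out}
\sup_{\eta\notin\mathcal B_\cap}p(\eta)/\mathcal E(\eta)=\oP(1).
\end{equation}

(ii) By Proposition~\ref{LAN}(i), $\PP_t$ is contiguous to $\PP_0$, so we may work under $\PP_0$. All statements below are uniform in $\eta=O_u\theta\in\mathcal B_\cap$. We have $\mathcal E(\eta)=1+\oP(1)$.

The function $F$ is unchanged by a common rotation of its arguments. By \eqref{F}, it is also unchanged when every $\Delta_i$ is replaced by $\Delta_i+J_iu$. Hence \eqref{lin}, the continuity noted after \eqref{F} and the tightness of $Z$ give
$$F(\hat\Delta(\eta,\one),\hat J(\eta))=Q_{\underline q}+\oP(1).$$
The penalty in $T$ is nonnegative. At $\eta=\theta$ it is $\oP(1)$, because $\lambda_i(\theta)=\oP(1)$ and, by averaging over reflections, $\E W_i(\theta,\one)\le2$. Thus
\begin{equation}\label{inf}
\inf_{\eta\in\mathcal B_\cap}T(\eta,\one)=Q_{\underline q}+\oP(1).
\end{equation}

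Next we determine the law of $T(\eta,\eps)$ for uniform $\eps$, given the data. Consider any deterministic sequence of data sets and candidates along which the $\lambda_i$, the remainders in \eqref{var} and the second remainder in \eqref{lin} tend to zero. Pass to a subsequence on which $V$ and $w$ converge. By Lindeberg's theorem, the vectors $\delta_i\sum_j\eps_{ij}\tilde\ell_{ij}$ tend in law to independent $\mathcal N(0,V_i)$ vectors. The penalty has mean at most $2\sum_i\lambda_i\to0$. By \eqref{F}, $T(\eta,\eps)$ tends in law to $\chi^2_\nu$, and by P\'olya's theorem it does so in Kolmogorov distance. The remainders in question are $\oP(1)$ uniformly on $\mathcal B_\cap$, so
$$\sup_{\eta\in\mathcal B_\cap}|p(\eta)-\Psi(T(\eta,\one))|=\oP(1).$$
As $\Psi$ is nonincreasing and uniformly continuous, this, \eqref{out} and \eqref{inf} give $\hat p=\Psi(Q_{\underline q})+\oP(1)$. The limit laws of $Q_{\underline q}$ are continuous, so the power statement follows from Proposition~\ref{LAN}(ii).

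(iii) By (i), $\hat\phi\in\mathcal C_\alpha$. Now apply (ii), Proposition~\ref{LAN}(iii) and Proposition~\ref{examples}(i).

(iv) By \eqref{out} we only need to consider $\eta\in\mathcal B_\cap$, if this set is nonempty. Write $\eta=O_{\theta_i,u_i}\theta_i$ with $\|u_i\|\le r_i$, and let $v_i:=-O_{\theta_i,u_i}u_i\in\eta^\perp$. The exponential map of the sphere at $\eta$ sends $v_i$ to $\theta_i$. It is $1$-Lipschitz, so $\|v_i-v_l\|\ge d(\theta_i,\theta_l)$.

Apply \eqref{lin} to each sample about its own location. Uniformly in $\eta$, we get $\hat J_i^{-1}\hat\Delta_i(\eta,\one)=v_i+\OP(\delta_i)$, and $\hat J_i\ge c\,\delta_i^{-2}I$ on $\eta^\perp$ with probability tending to one. Keeping two terms of the sum in \eqref{F}, we obtain
$$T(\eta,\one)^{1/2}\ge c\max_{i,l}\frac{d(\theta_i,\theta_l)}{\delta_i+\delta_l}-\OP(1).$$
Proposition~\ref{exact}(i) concludes the proof.\cqfd

\noindent{\bf Proof of Proposition \ref{grid}.}
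The perturbation commutes in law with orthogonal maps, and $\E[X^\circ_{ij}|X_{ij}]$ is a nonnegative multiple of $X_{ij}$, with a deterministic factor. It therefore preserves Assumption~A.

Suppose first that the common location $\theta$ belongs to $\Theta_n$. Given the orbit of the perturbed data, $T(\theta,\one),T(\theta,\eps^1),\dots,T(\theta,\eps^n)$ are i.i.d. So the Monte Carlo $p$-value at $\theta$ is conditionally valid. As in Proposition~\ref{exact}(ii), $\PP(\hat p^\circ\le\alpha)\le\alpha-1/n$ if $\alpha\ge1/n$. If $\alpha<1/n$, the test never rejects.

For general $\theta$, choose a rotation $O$ with $O\theta\in\Theta_n$ and $\|O-I_k\|\le n^{-5/2}$. Given the data, the Gaussian vectors $(X_{ij}+\xi_{ij}/n)_{ij}$ and $(OX_{ij}+\xi_{ij}/n)_{ij}$ are at total variation distance at most $n\cdot\sqrt n\cdot n^{-5/2}=1/n$. The level is therefore at most $\alpha$.

For the power, write $X^\circ=X\cos\tau+v\sin\tau$. Here $v$ is a uniform unit tangent vector at $X$, and $\tau\le\pi\|\xi\|/n$ is independent of $(X,v)$. The geodesic flow preserves the uniform measure on the unit tangent bundle. Running it for time $\tau$ turns the density $q(x)$ of $(X,v)$ into $q(x\cos\tau-v\sin\tau)$. As in \eqref{ftc}, the square roots of these two densities are at $L^2$ distance at most $\tau\|\nabla\sqrt q\|_2$. Marginalizing and averaging over $\tau$, the squared Hellinger distance between the laws of $X$ and $X^\circ$ is at most $Cn^{-2}\int\|\nabla\sqrt q\|^2=o(1/n)$. The laws of the original and the perturbed data sets are thus $o(1)$ apart in total variation.

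By Hoeffding's inequality and a union bound over $\Theta_n$, the Monte Carlo $p$-values differ from the $p(\eta)$ by $\oP(1)$, uniformly on $\Theta_n$. Since $\mathcal E\ge1/2$, we get $\hat p^\circ\le\hat p+\oP(1)$, where $\hat p$ is computed from the perturbed data. Parts (ii) and (iv) of Proposition~\ref{main}, together with Proposition~\ref{LAN}(iii), give the result.\cqfd

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Amaral, G.~J.~A., Dryden, I.~L. and Wood, A.~T.~A. (2007). Pivotal bootstrap methods for $k$-sample problems in directional statistics and shape analysis. \emph{J. Amer. Statist. Assoc.} 102, 695--707.
\item Andrews, D.~W.~K. (2017). Identification-robust subvector inference. Cowles Foundation Discussion Paper 2105.
\item Andrews, I. (2018). Valid two-step identification-robust confidence sets for GMM. \emph{Rev. Econ. Statist.} 100, 337--348.
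\item Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. \emph{Ann. Statist.} 2, 63--74.
\item Beran, R. and Fisher, N.~I. (1998). Nonparametric comparison of mean directions or mean axes. \emph{Ann. Statist.} 26, 472--493.
\item Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Bickel, P.~J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{J. Econometrics} 164, 239--251.
\item Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133, 443--477.
\item Fisher, R.~A. (1953). Dispersion on a sphere. \emph{Proc. Roy. Soc. London A} 217, 295--305.
\item Hallin, M., Liu, H. and Verdebout, T. (2024). Nonparametric measure-transportation-based methods for directional data. \emph{J. Roy. Statist. Soc. B} 86; arXiv:2212.10345.
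\item Hemerik, J., Goeman, J.~J. and Finos, L. (2020). Robust testing in generalized linear models by sign flipping score contributions. \emph{J. Roy. Statist. Soc. B} 82, 841--864.
\item Heslop, D., Scealy, J.~L., Wood, A.~T.~A., Tauxe, L. and Roberts, A.~P. (2023). A bootstrap common mean direction test. \emph{J. Geophys. Res. Solid Earth} 128, e2023JB026983.
\item Ignatiadis, N., Wang, R. and Ramdas, A. (2024). E-values as unnormalized weights in multiple testing. \emph{Biometrika} 111, 417--439.
\item Kent, J.~T. (1982). The Fisher--Bingham distribution on the sphere. \emph{J. Roy. Statist. Soc. B} 44, 71--80.
\item Ley, C., Swan, Y. and Verdebout, T. (2017). Efficient ANOVA for directional data. \emph{Ann. Inst. Statist. Math.} 69, 39--62. First posted on arXiv in 2012.
\item Li, Y. and Turner, R.~E. (2018). Gradient estimators for implicit models. \emph{ICLR}; arXiv:1705.07107.
\item Mardia, K.~V. and Jupp, P.~E. (2000). \emph{Directional Statistics}. Wiley.
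\item Paindaveine, D. and Verdebout, T. (2017). Inference on the mode of weak directional signals: a Le Cam perspective on hypothesis testing near singularities. \emph{Ann. Statist.} 45; arXiv:1512.04594.
\item Paindaveine, D. and Verdebout, T. (2020). Inference for spherical location under high concentration. \emph{Ann. Statist.} 48; arXiv:1901.00359.
\item Rumcheva, P. and Presnell, B. (2017). An improved test of equality of mean directions for the Langevin-von Mises-Fisher distribution. \emph{Aust. N. Z. J. Stat.} 59, 119--135.
\item SenGupta, A. and Kulkarni, H.~V. (2020). Universal and efficient tests for homogeneity of mean directions of circular populations. \emph{Statist. Sinica} 30, 1995--2021.
\item Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp.} 1, 187--195.
\item Stone, C.~J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
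\item Tsagris, M. (2026). A more powerful test for equality of two directional mean vectors using the elliptically symmetric angular Gaussian distribution. arXiv:2612.20270.
\item Tsai, M.-T. (2009). Asymptotically efficient two-sample rank tests for modal directions on spheres. \emph{J. Multivariate Anal.} 100, 445--458.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Watson, G.~S. (1983). \emph{Statistics on Spheres}. Wiley.
\item Zhou, Y., Shi, J. and Zhu, J. (2020). Nonparametric score estimators. \emph{ICML}; arXiv:2005.10099.
\end{list}}

\end{document}
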